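\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\bfseries}{\thesubsubsection.}{3pt}{}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fom}{\mathtt{fom}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Rate Lifting for H\"older Smooth Optimization\\ Follows From a Single Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grimmer's rate lifting theorems turn a convergence rate proved under a growth bound into a rate for general convex problems. We give a short proof that uses neither Fenchel conjugates nor convex envelopes. The objective is split into two parts. One part is replaced by its maximum with a multiple of the distance to the solution set, and the other keeps the result smooth. This gives the stated bounds exactly for nonsmooth problems and for unconstrained smooth problems. For every H\"older exponent, it gives them up to absolute constants whenever the feasible set contains a global minimizer. The theorems are false in the full generality in which they were stated, and we show by example that neither this hypothesis nor the constants can be dropped in general.
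\end{abstract}

\section{Introduction}
Many first-order methods have two convergence theories, one for general convex objectives and a faster one for objectives that grow at a prescribed rate away from their minimizers. Grimmer~\cite{G19,G21} observed that the second theory contains the first. Until a method reaches accuracy $\epsilon$ on an objective $f$, everything it has seen may also be consistent with an objective $h$ that satisfies a growth bound. The fast rate for $h$ then limits how long this can last.

All of the work lies in building $h$. For nonsmooth problems, \cite{G19} takes the maximum of $f$ and the desired lower bound. A maximum destroys smoothness, so \cite{G21} instead takes the convex envelope of upper models at all iterates and minimizers, and studies it through Fenchel duality. That envelope is the extension formula of Azagra, Le Gruyer and Mudarra~\cite{ALM}, and it is closely related to smooth convex interpolation~\cite{THG}. For H\"older exponents strictly between zero and one, the extension and interpolation theorems of~\cite{ALM,ZG} lose constant factors.

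\paragraph{Our Contribution.}
We show that the maximum still works for smooth problems, provided it is taken inside a minimization. We write $f(x)=\min_y\{F(y)+G(x,y)\}$ with $G$ smooth in $x$, and set
\[
h(x)=\min_y\big\{\max\{F(y),\,a\dist(y,X_*)\}+G(x,y)\big\},
\]
where $X_*$ is the solution set and $a$ is the largest slope that leaves $F$ unchanged at the points $y$ used by the iterates. The maximum does not involve $x$, so $h$ inherits smoothness from $G$. Growth follows from convexity along one segment. The same argument proves both lifting theorems of~\cite{G21}.

The two splittings we use come from known constructions. One writes a smooth function as a Moreau envelope~\cite{Moreau}, by the deconvolution formula of Hiriart-Urruty and Plazanet~\cite{HP}. With the other, $h$ is a kernel average, in the sense of Bauschke and Wang~\cite{BW}, of $f$ and a maximum like that of~\cite{G19}.

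We do not prove \cite[Theorems 2.1 and 2.2]{G21} word for word, because those statements are false. For every positive H\"older exponent, they fail for a linear objective on a triangle. Table~\ref{tab:summary} lists what we prove and why each change is needed. Our counterexamples concern the black-box theorems, and do not contradict the known rates of any standard method.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
Setting & Lifted rate & Obstruction\\ \hline
Nonsmooth, any constraints & Exactly as in \cite{G21} & \\
Lipschitz gradient, unconstrained & Exactly as in \cite{G21} & \\
H\"older gradient, a global minimizer feasible & Up to absolute constants & Appendices~\ref{app:constants}, \ref{app:holder}\\
H\"older gradient, any constraints & False for all constants & Appendix~\ref{app:triangle}
\end{tabular}
\caption{The range of validity of rate lifting.}\label{tab:summary}
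\end{table}

\paragraph{Outline.}
The theorems are stated in Section~\ref{sec:theorems} and proved in Section~\ref{sec:proofs}. The appendix contains the counterexamples and is not used in the proofs.

\section{Rate Lifting Theorems}\label{sec:theorems}
Let $f\colon\RR^n\to\RR\cup\{\infty\}$ be closed, proper and convex, and let $Q\subseteq\RR^n$ be closed and convex. We assume that $f_*=\min_Q f$ is finite and attained, and write $X_*$ for the set of minimizers in $Q$. The objective has \emph{$(\alpha,p)$-growth} on a set $S\subseteq Q$ if
\[
f(x)\ge f_*+\alpha\dist(x,X_*)^p\qquad\text{for all }x\in S.
\]
For $0<\eta\le1$ and $0<L<\infty$, we call $f$ \emph{$(L,\eta)$-smooth} if $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^\eta$ for all $x,x'$. As in the proofs of \cite[Section 3]{G21}, smoothness is taken on all of $\RR^n$. Integrating along a segment gives
\begin{equation}\label{eq:upper}
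f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\omega(v),\qquad \omega(v):=\frac{L}{1+\eta}\|v\|^{1+\eta}.
\end{equation}
For $x_k\in Q$, let $x_k'$ minimize the model $f(x_k)+\langle\nabla f(x_k),x-x_k\rangle+\omega(x-x_k)$ over $x\in Q$. By~\eqref{eq:upper}, $f(x_k')\le f(x_k)$. We read the case $\eta=0$ as \cite{G21} does: $(L,0)$-smooth means $L$-Lipschitz, $L=\infty$ imposes no condition, and $x_k'=x_k$.

\subsection{Formalization of Rate Lifting Theorems}
Fix $x_*\in X_*$ and $D>0$, and let $B$ be the closed ball of radius $D$ about $x_*$. Consider a method $\fom$ started from $x_0\notin X_*$. It may be given $Q$, the optimal value, and smoothness parameters $(\hat L,\eta)$ with $\hat L\ge L$. The assumptions of~\cite{G21} are as follows.
\begin{itemize}
\item[(A1)] The iterates lie in $Q$, and $x_{k+1}$ depends on the objective only through the values $f(x_j)$ and subgradients $g_j\in\partial f(x_j)$ with $j\le k+1$.
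\item[(A2)] The iterates lie in $B$.
\item[(A3)] There are an exponent $p\ge1+\eta$ and a function $K\ge0$ with the following property. If the method is run on a convex $(\hat L,\eta)$-smooth objective $h$ that is minimized over $Q$ at $x_*$ and has $(\alpha,p)$-growth on $B\cap Q$, then for each $\epsilon>0$,
\[
h(x_k)-h_*\le\epsilon\quad\text{for some }k\le K(h(x_0)-h_*,\epsilon,\alpha).
\]
\end{itemize}

\paragraph{On the Assumptions.}
As in~\cite{G21}, we use (A1) as follows. If $h_*=f_*$, and if $h(x_k)=f(x_k)$ and $g_k\in\partial h(x_k)$ for all $k\le T$, then $x_0,\dots,x_T$ also begin a run of $\fom$ on $h$. The inequality $p\ge1+\eta$ is not stated in~\cite{G21}, but it is used in the proof of Lemma 3.3 there and cannot be omitted (Appendix~\ref{app:exponent}).

We treat three settings, each with its own $\hat L$ and a factor $\kappa$:
\begin{center}
\begin{tabular}{lll}
(a) & $\eta=0$, with any $Q$; & $\hat L=L$, \ $\kappa=1$;\\
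(b) & $\eta=1$, with $Q=\RR^n$ or more generally $Q\supseteq B$; & $\hat L=L$, \ $\kappa=1$;\\
(c) & $0<\eta\le1$, with any $Q$, where $x_*$ minimizes $f$ over $\RR^n$; & $\hat L=6L$, \ $\kappa=1/4$.
\end{tabular}
\end{center}

\begin{theorem}\label{thm:general}
In any of the settings (a)--(c), let $f$ be $(L,\eta)$-smooth and let $\fom$ satisfy (A1)--(A3). Then for each $\epsilon>0$, we have $f(x_k')-f_*\le\epsilon$ for some
\[
k\le K\big(f(x_0)-f_*,\ \epsilon,\ \kappa\epsilon/D^p\big).
\]
\end{theorem}

\begin{theorem}\label{thm:higher}
If in addition $f$ has $(\alpha,q)$-growth on $B\cap Q$ with $q>p$, then $f(x_k')-f_*\le\epsilon$ for some
\[
k\le K\big(f(x_0)-f_*,\ \epsilon,\ \kappa\alpha^{p/q}\epsilon^{1-p/q}\big).
\]
\end{theorem}

The statements in~\cite{G21} have $\hat L=L$ and $\kappa=1$ for all $Q$ and $\eta$. The constants in (c) do not affect the order of the usual rates. For example, a bound proportional to $\sqrt{L/\alpha}$ grows by the factor $\sqrt{24}$. In return, the proof in (c) gives the stronger conclusion $f(x_k)-f_*\le\epsilon$, so no auxiliary step is needed. Neither constant in (c) can be replaced by $1$ in general. We do not determine their best values, even for $Q=\RR^n$ and $\eta<1$.

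\section{Proofs of the Rate Lifting Theorems~\ref{thm:general} and~\ref{thm:higher}}\label{sec:proofs}
Normalize $f_*=0$ and write $d(x)=\dist(x,X_*)$. Put $R=D$ for Theorem~\ref{thm:general} and $R=(\epsilon/\alpha)^{1/q}$ for Theorem~\ref{thm:higher}. In both cases the claimed bound is $T=\lfloor K(f(x_0),\epsilon,\kappa\epsilon/R^p)\rfloor$, and
\begin{equation}\label{eq:target}
\varphi(x):=\epsilon\,(d(x)/R)^p\le\max\{\epsilon,f(x)\}\qquad\text{for }x\in B\cap Q.
\end{equation}
This is clear when $d(x)\le R$. The case $d(x)>R$ occurs only in Theorem~\ref{thm:higher}, where $f(x)\ge\epsilon(d(x)/R)^q\ge\varphi(x)$.

Let $y_k=x_k$ in settings (a) and (c), and $y_k=x_k'$ in setting (b), so that $f(x_k')\le f(y_k)\le f(x_k)$. Suppose for a contradiction that $f(y_k)>\epsilon$ for all $k\le T$. We will construct a closed convex function $h$ with three properties.

\begin{lemma}\label{lem:agree}
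We have $h\ge f$ everywhere, with equality at $x_0,\dots,x_T$ and on $X_*$.
\end{lemma}
\begin{lemma}\label{lem:smooth}
The function $h$ is $(\hat L,\eta)$-smooth.
\end{lemma}
\begin{lemma}\label{lem:growth}
We have $h\ge\kappa\varphi$ on $B\cap Q$.
\end{lemma}

These give the contradiction. By Lemma~\ref{lem:agree}, $h$ has the same optimal value and solution set as $f$, and $g_k\in\partial h(x_k)$ for $k\le T$. So $x_0,\dots,x_T$ begin a run on $h$. By Lemmas~\ref{lem:smooth} and~\ref{lem:growth}, (A3) applies to $h$ with growth constant $\kappa\epsilon/R^p$. Hence $f(x_k)=h(x_k)\le\epsilon$ for some $k\le T$.

\subsection{The Nonsmooth Setting}
In setting (a), we follow~\cite{G19} and take $h=\max\{f,\epsilon d/R\}$. By~\eqref{eq:target},
\[
\epsilon d(x_k)/R\le\max\{\epsilon,\varphi(x_k)\}\le f(x_k)\qquad(k\le T),
\]
which gives Lemma~\ref{lem:agree}. Since $f(x_0)\le Ld(x_0)$, it also gives $\epsilon/R\le L$, and so Lemma~\ref{lem:smooth}. Lemma~\ref{lem:growth} holds because $\epsilon d/R\ge\varphi$ where $d\le R$, while $f\ge\varphi$ on the rest of $B\cap Q$.

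\subsection{The Smooth Settings}
In both (b) and (c), $x_*$ is a global minimizer, so $f\ge0$ on $\RR^n$. We first find a closed convex $F$, a finite jointly convex $G$, and a map $y(\cdot)$ fixing each point of $X_*$, such that
\begin{gather}
f(x)=\min_y\{F(y)+G(x,y)\},\quad\text{attained at }y=y(x),\label{eq:split}\\
G(x,y)\ge\omega(x-y)\qquad\text{and}\qquad F(y)+\omega(x-y)\ge\kappa f(x)\qquad\text{for all }x,y.\label{eq:bounds}
\end{gather}
These conditions imply that $F\ge\kappa f\ge0$ and that $F=0$ on $X_*$.

\emph{In setting (c)}, take
\[
F(y)=\tfrac12f(y),\qquad G(x,y)=\tfrac12f(2x-y)+\omega(x-y),\qquad y(x)=x.
\]
Then \eqref{eq:split} is midpoint convexity. Both parts of~\eqref{eq:bounds} follow from $f\ge0$, since \eqref{eq:upper} gives $f(x)+f(2y-x)\le2f(y)+2\omega(x-y)$. The function $\omega$ is $(2^{1-\eta}L,\eta)$-smooth.\footnote{This is standard; see~\cite{RN}. It says that $\big\|\|u\|^{\eta-1}u-\|v\|^{\eta-1}v\big\|^2\le4^{1-\eta}\|u-v\|^{2\eta}$. For fixed norms $s=\|u\|$ and $t=\|v\|$, the left side is affine in $\langle u,v\rangle$ and the right side is concave. So only collinear $u,v$ need checking, where the claim reads $|s^\eta-t^\eta|\le2^{1-\eta}|s-t|^\eta$ or $s^\eta+t^\eta\le2^{1-\eta}(s+t)^\eta$. Both follow from concavity of $t^\eta$.} As $2^\eta+2^{1-\eta}\le3$, each $G(\cdot,y)$ is $(M,\eta)$-smooth with $M=3L$.

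\emph{In setting (b)}, take
\[
F(y)=\sup_v\{f(y+v)-\omega(v)\},\qquad G(x,y)=\omega(x-y),\qquad y(x)=x-\nabla f(x)/L.
\]
The function $F$ is a supremum of continuous convex functions, and choosing $v=x-y$ gives~\eqref{eq:bounds}. For $y=y(x)$, the expression in braces is concave in $v$ by~\eqref{eq:upper} and stationary at $v=x-y$. This gives~\eqref{eq:split}. Each $G(\cdot,y)$ is $(M,1)$-smooth with $M=L$. Optimality in~\eqref{eq:split} means $L(x-y(x))\in\partial F(y(x))$. As $x_*$ minimizes $F$, we get $\langle x-y(x),y(x)-x_*\rangle\ge0$, and so $\|y(x)-x_*\|\le\|x-x_*\|$. Thus the gradient step $y(x_k)$ lies in $B\subseteq Q$ and equals $x_k'$.

In both settings, then, $y(x_k)=y_k\in B\cap Q$, and $d(y_k)>0$ because $f(y_k)>\epsilon$. Define
\begin{equation}\label{eq:h}
a=\min_{k\le T}\frac{F(y_k)}{d(y_k)},\qquad h(x)=\min_y\big\{\max\{F(y),\,a\,d(y)\}+G(x,y)\big\}.
\end{equation}
The expression being minimized is closed, jointly convex, coercive in $y$, and finite for $y\in X_*$. Hence the minimum is attained, and $h$ is finite and convex.

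\subsubsection{Proof of Lemma~\ref{lem:agree}}
Comparing \eqref{eq:h} with~\eqref{eq:split} shows that $h(x)\ge f(x)$, with equality whenever $F\ge a\,d$ at $y(x)$. This holds for $x=x_k$ by the choice of $a$, and for $x\in X_*$ because both sides vanish. \qed

\subsubsection{Proof of Lemma~\ref{lem:smooth}}
Let $y$ attain the minimum defining $h(x)$, and let $g=\nabla_xG(x,y)$. Using the same $y$ at $x+v$ gives
\[
h(x+v)\le h(x)+\langle g,v\rangle+\tfrac{M}{1+\eta}\|v\|^{1+\eta}.
\]
Since $h$ is convex, it is differentiable at $x$ with gradient $g$. The remaining step is standard (compare \cite[Proposition 4.5]{ALM}). Let $\bar g=\nabla h(\bar x)$ at a second point $\bar x$. Bound $h(x+v)+h(\bar x-v)$ above by the last display at $x$ and at $\bar x$. Bound its two terms below by the tangent planes at $\bar x$ and at $x$, respectively. The function values cancel, leaving
\[
\langle\bar g-g,\ 2v+x-\bar x\rangle\le\tfrac{2M}{1+\eta}\|v\|^{1+\eta}.
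\]
Taking $v$ of length $\|x-\bar x\|$ in the direction of $\bar g-g$ yields $\|\bar g-g\|\le\frac{2M}{1+\eta}\|x-\bar x\|^\eta$. The constant equals $L$ in (b) and is at most $6L$ in (c). \qed

\subsubsection{Proof of Lemma~\ref{lem:growth}}
Let $z$ be a point $y_k$ attaining the minimum that defines $a$. Take $x\in B\cap Q$ with $d(x)>0$, let $y$ attain the minimum defining $h(x)$, and put $\lambda=\max\{1,d(z)/d(x)\}$. Then $d(z)\le\lambda d(y)+\lambda\|x-y\|$. So the segment from $z$ to its nearest point in $X_*$ contains a point $w$ with
\[
d(w)\le\lambda d(y)\qquad\text{and}\qquad\|z-w\|\le\lambda\|x-y\|.
\]
On this segment $d$ is affine, $F$ is convex, and $F=a\,d$ at both ends. Hence $F(w)\le a\,d(w)$. Now \eqref{eq:bounds} and $p\ge1+\eta$ give
\[
\kappa f(z)\le F(w)+\omega(z-w)\le\lambda^p\big(a\,d(y)+\omega(x-y)\big)\le\lambda^ph(x).
\]
We have $f(z)>\epsilon$, and so $f(z)\ge\varphi(z)$ by~\eqref{eq:target}. If $\lambda>1$, then $h(x)\ge\kappa\varphi(z)/\lambda^p=\kappa\varphi(x)$. If $\lambda=1$, then $h(x)\ge\kappa\epsilon$. Since also $h(x)\ge f(x)$, \eqref{eq:target} gives $h(x)\ge\kappa\varphi(x)$. \qed

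\medskip
This completes the proof of both theorems.

\appendix
\section{Limits of Rate Lifting}
Two steps in the proof of~\cite{G21} fail. Lemma 3.3 there checks a lower bound only on $B\cap Q$, and then passes it to a convex envelope formed over $\RR^n$. Lemma 3.2 there treats the upper models as $(L,\eta)$-smooth, although their constant is $2^{1-\eta}L$. We show that the statements themselves need the changes made above.

Our examples use a fallback method. From any start in $B\cap Q$, it stays in $B\cap Q$ and reaches accuracy $\delta$ within $K_0(\delta)$ steps on every convex $(\hat L,\eta)$-smooth objective minimized at $x_*$, where $\eta>0$. If $Q$ is compact and $D=\diam Q$, use Frank--Wolfe with steps $1/(k+1)$. Its gaps satisfy $(k+1)e_{k+1}\le ke_k+\hat LD^{1+\eta}(k+1)^{-\eta}$, so they tend to zero uniformly. If $Q=\RR^n$, use Polyak's stepsize. Each step from a point with gap above $\delta$ then reduces $\|x_k-x_*\|^2$ by at least $\delta^2/(\hat LD^\eta)^2$.

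Given points $z_0,\dots,z_J\in B\cap Q$, call $h$ \emph{consistent} if it is convex and $(\hat L,\eta)$-smooth, has $h_*=f_*$, and has the same value and gradient as $f$ at each $z_j$.

\begin{lemma}\label{lem:stall}
Suppose that $f(z_j')-f_*>\epsilon$ for all $j$, and that no consistent $h$ minimized at $x_*$ has $(\beta,p)$-growth on $B\cap Q$. Then some method satisfying (A1)--(A3) has $f(x_k')-f_*>\epsilon$ for all $k\le K(f(x_0)-f_*,\epsilon,\beta)$.
\end{lemma}
\begin{proof}
The method first visits $z_0,\dots,z_J$. If the optimal value and all oracle answers are those of $f$, it waits at $z_J$ for $K_0(\epsilon)$ further steps. In either case it then runs the fallback method. It never waits on an objective with $(\beta,p)$-growth. So (A3) holds with $K(\Delta,\delta,\alpha)=J+K_0(\delta)$ for $\alpha\ge\beta$, and with $K_0(\epsilon)$ added for $\alpha<\beta$. On $f$, it visits only the points $z_j$ through iteration $J+K_0(\epsilon)$.
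\end{proof}

\subsection{Both Theorems Fail for General Constraints}\label{app:triangle}
Fix any $\eta\in(0,1]$, $p\ge1$, $\hat L\ge L=1$ and $\kappa>0$. For small $\sigma>0$, let
\[
f(t,s)=s,\qquad Q=\operatorname{conv}\{(0,0),\,(1,\sigma^{1+\eta}),\,(2,\sigma)\},\qquad z_0=(2,\sigma),\qquad\epsilon=\sigma/2,
\]
and $D=\diam Q\le3$. Comparing model values at $z_0'$ and $z_0$ gives $\omega(z_0'-z_0)\le\sigma$, so the first coordinate of $z_0'$ tends to $2$ as $\sigma\to0$. Since $s\ge\sigma(t-1)$ on $Q$, we have $f(z_0')>\epsilon$ for small $\sigma$.

A consistent $h$ lies above its tangent plane at $z_0$, which is $f$. So its only minimizer in $Q$ is the origin, and $h(0)=0$. By convexity, $h$ touches $f$ at the midpoint $(1,\sigma/2)$, and hence has gradient $(0,1)$ there. Smoothness now gives
\[
h(1,\sigma^{1+\eta})\le(1+\hat L)\sigma^{1+\eta}.
\]
Thus the growth constant of $h$ is $O(\sigma^{1+\eta})$, whereas $\kappa\epsilon/D^p$ has order $\sigma$. By Lemma~\ref{lem:stall}, the conclusion of Theorem~\ref{thm:general} fails.

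Checking the vertices shows that $f(x)\ge\sigma^{1+\eta}\|x\|/3$ on $Q$. So $f$ has $(\alpha,q)$-growth with $\alpha=\sigma^{1+\eta}/3^q$. For $q>p$, the quantity $\kappa\alpha^{p/q}\epsilon^{1-p/q}$ has order $\sigma^{1+\eta p/q}$, and the conclusion of Theorem~\ref{thm:higher} fails too. This example is unaffected if smoothness is required only on $Q$.

\subsection{Both Constants in Setting (c) Are Needed}\label{app:constants}
Let $\eta=L=1$. We show that Theorem~\ref{thm:general} can hold in setting (c) only if $\kappa\le1-1/\hat L$. This excludes both $\kappa=1$ and $\hat L=L$. Suppose instead that $\kappa>1-1/\hat L+2b$ for some $b\in(0,1)$. Let $\rho(t)=t^2/2$ for $|t|\le1$ and $\rho(t)=|t|-1/2$ otherwise. For large $m$, take
\[
f(t,w,s,r)=\frac{b\rho(t)}{m^2}+\frac{\rho(w)}{m}+\frac{s^2}{2},\qquad
Q=\{0\le t\le m^2,\ |w|\le m,\ |s|\le1,\ r=ms\},
\]
with $\epsilon=1/2$ and $D=\diam Q=m^2+O(1)$. The global minimizer $0$ is feasible. Let the points $z_j$ be
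\[
(m^2,0,1,m),\qquad(m^2,0,-1,-m),\qquad(m^2,m,0,0),\qquad(m^2,-m,0,0).
\]
Each has $f(z_j)\ge b+1/2-o(1)$ and $\|z_j'-z_j\|\le\|\nabla f(z_j)\|\le2$. Since $f$ is $(3/m)$-Lipschitz on $Q$, we have $f(z_j')>\epsilon$ for large $m$.

Let $h$ be consistent. Averaging the tangent planes at the last two points gives $h\ge b(t-\frac12)/m^2-1/(2m)$, so every minimizer of $h$ in $Q$ has $t=O(m)$. The point $c=(m^2,0,0,0)\in Q$ is therefore at distance $(1-o(1))D$ from these minimizers. It is also the midpoint of $c\pm(0,0,1-1/\hat L,m)$. Bounding $h$ at these two points by its upper models at $z_0$ and $z_1$ gives
\[
h(c)\le b+\frac12-\frac1{2\hat L}<\kappa\epsilon.
\]
For large $m$ this rules out $(\kappa\epsilon/D^p,p)$-growth, and Lemma~\ref{lem:stall} applies.

\subsection{The H\"older Constant Can Be Lost Without Constraints}\label{app:holder}
We show that $\hat L=L$ fails on $Q=\RR^2$ for small $\eta>0$. Fix $p$ and $\kappa>0$, and take $\sigma>0$ small. Let $P$ be the triangle with vertices $v_0=(0,1)$ and $v_{1,2}=(\pm\sigma,-\sigma^2)$. It contains the disk of radius $\sigma^2$ about $0$, and $\diam P<L:=1+2\sigma^2$. Set
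\[
f(x)=\max_{v\in P}\big\{\langle v,x\rangle-\tfrac{\sigma^3}{2}\|v\|^2\big\},\qquad z_0=(0,1),\qquad z_{1,2}=(\pm1,0),
\]
with $x_*=0$, $D=1$ and $\epsilon=\sigma/2$. The gradient $\nabla f(x)$ is the projection of $x/\sigma^3$ onto $P$. Hence $\nabla f(z_j)=v_j$, and $\nabla f$ has H\"older constant at most $(\diam P)^{1-\eta}\sigma^{-3\eta}$, which is below $L$ for small $\eta$. Also $f(z_j)\ge\sigma-\sigma^3$ and $\|z_j'-z_j\|\le L^{-1/\eta}$, so $f(z_j')>\epsilon$ for small $\eta$.

Let $h$ be consistent for $\hat L=L$, with $h(0)=0$. Its three tangent planes give $h(x)\ge\sigma^2\|x\|-\sigma^3$, so its minimizers have norm at most $\sigma$. Comparing with $\nabla h(z_0)=(0,1)$, the second coordinate of $\nabla h$ on $B$ is at least $1-2^\eta L$, which exceeds $-3\sigma^2$ for small $\eta$. Thus $h(0,-\frac12)\le\frac32\sigma^2$. The growth constant of $h$ is therefore $O(\sigma^2)$, which is less than $\kappa\epsilon/D^p=\kappa\sigma/2$, and Lemma~\ref{lem:stall} applies.

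\subsection{The Condition $p\ge1+\eta$ Is Needed}\label{app:exponent}
Let $Q=\RR^n$ and $1\le p<1+\eta$. An objective as in (A3) satisfies $\alpha d^p\le h-h_*\le\hat Ld^{1+\eta}$ on $B$, where $d$ is the distance to its minimizers. So $d$ takes no small positive values on $B$, and by continuity it vanishes there. The method that never moves then satisfies (A3) with $K=0$. Rate lifting would make $x_0'$ an exact minimizer of every smooth convex objective, which is false.

\end{document}
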